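# Differentially Private Diffusion Auction: Tight Welfare Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, a seller relies on the buyers to spread a sale through a social network. Jia, Zhang, Liu and Khoussainov showed that a single item can be sold in this way by an incentive compatible, individually rational and $\epsilon$-differentially private diffusion mechanism (DPDM). On networks of depth $d$, their welfare guarantee loses a factor of at least $d$ against the exponential mechanism run on the whole network. We design *local DPDM*, which has the same incentive and privacy properties and loses a factor of at most $\ln d+\epsilon+3$. Its loss tends to $1$ as the seller's degree grows. We prove that, in the worst case over score functions, this loss is optimal to within an additive $1$ for every depth, degree and privacy level. A second mechanism loses only $O(\log d+\log(2+\epsilon))$ for the linear score. A third attains the exact optimal ratio against the highest of $n$ valuations, which is $d+(n-d)e^{-\epsilon}$.

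## 1 Introduction

A seller on a social platform usually knows few of the people who might buy from her. A *diffusion auction* [Li et al., 2017] reaches the others by asking each buyer to invite her neighbours. Invitations create competitors, so the auction must be incentive compatible (IC) for invitations as well as bids. It must also be individually rational (IR).

Announcing the winner reveals information about the bids. Differential privacy (DP) [Dwork et al., 2006] limits this leakage. The standard private selection rule is the exponential mechanism [McSherry and Talwar, 2007]. Under this rule, however, a buyer lowers her chance of winning whenever she brings in a new participant.

Jia et al. [2023a,b] gave two mechanisms that combine IC, IR and DP. Let $d_{\max}$ be the depth of the network, and normalise the sensitivity of the score function to $1$. Their *recursive DPDM* (REC) is $\epsilon d_{\max}$-DP and has no welfare guarantee. Their *layered DPDM* (LAY) is $\epsilon$-DP and obtains a $\gamma_{d_{\max}}$ fraction of the welfare of EMD, the exponential mechanism run on the whole network [Jia et al., 2023a, Theorems 4.7, 5.5 and 5.6]. Here $\gamma$ is a decreasing sequence with sum $1$, so $\gamma_d\le 1/d$. This leaves the following question.

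> *How much welfare must a private auction give up in order to make diffusion truthful?*

**Contribution.** We answer the question with three mechanisms and with lower bounds. The common idea is the *local market* of a buyer, which consists of the buyers who would take part if she invited nobody. She cannot influence this market, so her share of it is a safe basis for her winning probability. Local markets overlap, and the shares may sum to more than $1$. We show that the excess is controlled by a single path from the seller.

Write $m$ for the seller's degree and $H_t=\sum_{\ell\le t}1/\ell$. Our results are as follows.

1. **Local DPDM** is IC, IR and $\epsilon$-DP. On networks of depth at most $d$, it loses a factor of at most
$$\min\Big\{2+\epsilon+H_{d-1},\ \ 1+\frac{2+(d-1)e^\epsilon}{m}\Big\}$$
against EMD. If no depth bound is known, it loses $O(H_{d_{\max}}^{1+\delta})$ for any fixed $\epsilon,\delta>0$. See Section 4.
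2. **Threshold DPDM** reduces the dependence on $\epsilon$ to a logarithm for the linear score. See Section 5.
3. **Queue DPDM** obtains a $1/(d+(n-d)e^{-\epsilon})$ fraction of the highest valuation. See Section 6.
4. In the worst case over scores, the loss of local DPDM is optimal to within an additive $\min\{1,2/m\}$. For each individual score it is optimal to within an additive $1+\epsilon$. The ratio of queue DPDM is exactly optimal. The $\ln d$ term remains necessary if the seller may pay rewards but may not run a deficit. See Section 7.

Appendix B also improves the privacy bound of REC itself from $\epsilon d_{\max}$ to $2\epsilon$.

## 2 Related work

**Differentially private mechanism.** McSherry and Talwar [2007] introduced the exponential mechanism. Huang and Kannan [2012] made it truthful for welfare maximisation with a fixed set of participants. Hu et al. [2021] added DP to a diffusion auction in order to hide prices from neighbours. The closest work is that of Jia et al. [2023a,b], from which we take the model and the benchmark. To our knowledge, LAY has the best previous welfare guarantee in this model. Like them, we use the payment rule of Myerson [1981] and Archer and Tardos [2001].

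**Diffusion auction.** Comparing a buyer with the market that remains without her descendants goes back to the information diffusion mechanism of Li et al. [2017]. The critical tree is from Zhao et al. [2018]. REC already gives each buyer of depth $1$ her share of her local market. Our contribution is to use scaled shares at every depth and to determine the scaling. Ordering buyers by distance, as we do in Sections 5 and 6, is an idea of Kawasaki et al. [2020].

Takanashi et al. [2019] study efficiency without privacy. Chen et al. [2022] use widely separated valuations on a path to rule out welfare guarantees for Sybil-proof mechanisms, and our lower bounds use instances of that kind. Zhang et al. [2026] give a randomised, budget-balanced diffusion auction whose efficiency guarantee has an additive error. It is not private, since a change of bid can move a winning probability from zero to a positive value.

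## 3 Problem formulation

### 3.1 Preliminaries

A seller $s$ has one item. She knows only her own neighbour set $r_s$, of size $m\ge1$. Buyer $i$ has a private *profile* $\theta_i=(v_i,r_i)$, consisting of a valuation $v_i\in[0,1]$ and a neighbour set $r_i$. She may report any valuation and any subset of $r_i$.

The *profile digraph* has an edge from each node to each of its reported neighbours. Let $N$ be the finite set of buyers reachable from $s$. A mechanism sees only the reports of $N$, and buyers outside $N$ neither win nor pay. When we describe a mechanism, $v_i$ and $r_i$ denote reports.

A buyer $j\ne i$ is an *ancestor* of $i$ if every path from $s$ to $i$ passes through $j$. This relation defines the *diffusion critical tree*, rooted at $s$. We use the following notation.

- $A_i$ is the set of ancestors of $i$, and $T(i)$ is the set of her descendants. Neither contains $i$ or $s$.
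- $d_i=|A_i|+1$ is the *depth* of $i$, and $d_{\max}=\max_i d_i$.
- $N_i=N\setminus T(i)$ is the *local market* of $i$.
- The *breadth-first order* sorts $N$ by distance from $s$, breaking ties by a fixed order on names. $B_i$ is the set of buyers before $i$ in this order.

Depth is at most distance, with equality on trees. Our lower bounds use only trees, so our welfare bounds also hold if $d_{\max}$ is read as the largest distance from $s$.

**Lemma 3.1.** *Let $i\in N$, and fix the reports of the other buyers.*

*(a) Buyer $i$ remains reachable whatever she reports. The sets $A_i$, $B_i$ and $N_i$ do not depend on her report, and $A_i\subseteq B_i$.*

*(b) $N_i$ contains every buyer of depth at most $d_i$. In particular it contains $r_s$.*

*(c) If $i$ withdraws some neighbours and $j$ remains reachable, then $N_j$ can only shrink and $A_j$ can only grow.*

*Proof.* A simple path from $s$ to $i$ uses no edge leaving $i$. Neither does a shortest path to a buyer who is no farther from $s$ than $i$ is. The ancestors of $i$ lie on a shortest path to $i$. Also, $N_j$ is exactly the set of buyers reachable without the edges leaving $j$. These facts give (a). Part (b) holds because descendants of $i$ are deeper than $i$. Part (c) holds because deleting edges only removes paths. ∎

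### 3.2 Privacy-aware diffusion auction

A randomised mechanism $M$ selects at most one winner and charges payments. Let $\Pr_i$ be the probability that $i$ wins. Her expected utility is her true valuation times $\Pr_i$, minus her expected payment. The expected *social welfare* on a truthful profile is $sw_M=\sum_i v_i\Pr_i$. Throughout, $\epsilon>0$ and $K=e^\epsilon$.

**Definition 3.2.** A mechanism is

- *IC* if truthful reporting maximises each buyer's expected utility, whatever the others report;
- *IR* if truthful reporting always gives non-negative expected utility;
- *$\epsilon$-DP* if changing one reported valuation multiplies the probability of each outcome by at most $K$. An outcome is the name of the winner or the event that the item is unsold.

An *$\epsilon$-DPDM* is a mechanism with these three properties and non-negative payments.

As in the analysis of Jia et al., payments are not published. This is unavoidable with non-negative payments. By IR, a buyer of valuation $0$ pays nothing, so DP for payments would force her to pay nothing at every bid.

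A *score* is a non-decreasing function $\sigma:[0,1]\to[0,1]$. With this normalisation, our $\epsilon$ is the quantity $\epsilon\Delta\sigma$ of Jia et al. The *linear score* is $\sigma(v)=v$. Put
$$w(v)=e^{\epsilon\sigma(v)}\in[1,K],\qquad w_i=w(v_i),\qquad W(X)=\sum_{i\in X}w_i .$$
The benchmark EMD ignores incentives and selects $i$ with probability $w_i/W(N)$.

**Definition 3.3.** Fix $m$, $\epsilon$ and $\sigma$. Let $\rho=(\rho_1,\rho_2,\dots)$ be non-negative and non-increasing. A mechanism $M$ *guarantees $\rho$* if $sw_M\ge\rho_{d_{\max}}\,sw_{\rm EMD}$ on every truthful profile. It has *loss $R$ up to depth $d$* if it guarantees the sequence that equals $1/R$ for $\ell\le d$ and $0$ afterwards.

In all our mechanisms only the winner pays. If $i$ wins, she pays
$$p_i=v_i-\frac{1}{\Pr_i(v_i,r_i)}\int_0^{v_i}\Pr_i(x,r_i)\,dx. \tag{1}$$
The next lemma is the standard argument for this rule.

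**Lemma 3.4.** *Suppose that, for all reports of the others, $\Pr_i(v,r)$ is non-decreasing in $v$ and non-decreasing in $r$ under inclusion. Then rule (1) gives an IC and IR mechanism with non-negative payments.*

*Proof.* Monotonicity in $v$ gives $0\le p_i\le v_i$. A buyer with profile $(v,r)$ who reports $(b,r')$ has expected utility
$$(v-b)\Pr_i(b,r')+\int_0^b\Pr_i(x,r')\,dx\le\int_0^v\Pr_i(x,r')\,dx\le\int_0^v\Pr_i(x,r)\,dx .$$
The last expression is her truthful utility, and it is non-negative. ∎

## 4 Local DPDM

We first show where the earlier mechanisms lose welfare.

**Example 4.1.** Take a path of $d-1\ge1$ buyers of valuation $0$ starting at $s$. Attach many leaves of valuation $1$ to its last buyer. Then $sw_{\rm EMD}$ is close to $1$. REC gives the item to the first buyer and has welfare $0$. LAY has welfare $\gamma_d\le1/d$, because it reserves at least as much probability for each path buyer as for all the leaves together.

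The $\ell$th buyer of this path holds only a $1/\ell$ share of her local market. Local DPDM, denoted LOC, reserves probability for her in proportion to that share.

For $z\in[1,K]^t$, write $Z_\ell=m-1+z_1+\dots+z_\ell$. Define
$$\Phi_t=\max_{z\in[1,K]^t}\sum_{\ell=1}^t\frac{z_\ell}{Z_\ell},\qquad h_t=\sum_{\ell=1}^t\frac1{m-1+\ell},\qquad \kappa=\frac{2m-1}{m^2},$$
with $\Phi_0=h_0=0$. Note that $h_t\le H_t$ and $1/m\le\kappa\le\min\{1,2/m\}$.

A non-negative, non-increasing sequence $\rho$ is *admissible* if
$$\kappa\rho_1+\rho_t+\sum_{\ell<t}\rho_\ell\frac{z_\ell}{Z_\ell}\le1\qquad\text{for all }t\ge1\text{ and }z\in[1,K]^{t-1}. \tag{2}$$

Given a score and an admissible sequence, LOC works as follows.

**(1) Construction of local markets.** Build the critical tree, and compute $d_i$ and $W(N_i)$ for each buyer.

**(2) Assignment of winning probabilities.** Set
$$\Pr_i=\rho_{d_i}\,\frac{w_i}{W(N_i)}. \tag{3}$$

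**(3) Allocation and payment.** Draw the winner with these probabilities and charge her by (1). With the remaining probability, leave the item unsold.

We first check that Step (3) is well defined.

**Lemma 4.2.** *The probability of a sale, $S=\sum_i\Pr_i$, is at most $1-\kappa\rho_1$.*

*Proof.* Since $W(N)=W(N_i)+W(T(i))$, Equation (3) gives
$$W(N)\Pr_i=\rho_{d_i}w_i+\sum_{j\in T(i)}w_j\Pr_i .$$
Sum over $i$ and exchange the order of summation:
$$S=\sum_{j\in N}\frac{w_j}{W(N)}\Big(\rho_{d_j}+\sum_{i\in A_j}\Pr_i\Big). \tag{4}$$
Fix $j$ of depth $t$. List her ancestors by depth as $a_1,\dots,a_{t-1}$, and put $z_\ell=w_{a_\ell}$. By Lemma 3.1(b), $N_{a_\ell}$ contains $r_s$ and $a_1,\dots,a_\ell$. Of these ancestors, only $a_1$ can lie in $r_s$. Hence $W(N_{a_\ell})\ge Z_\ell$.

By (2), each bracket in (4) is therefore at most $1-\kappa\rho_1$. The same holds for their weighted average $S$. ∎

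**Lemma 4.3.** *LOC is IC and IR, and its payments are non-negative.*

*Proof.* By Lemma 3.1(a), $\Pr_i$ does not depend on the neighbours that $i$ reports. It is non-decreasing in $w_i$, and hence in $v_i$. Apply Lemma 3.4. ∎

**Lemma 4.4.** *LOC is $\epsilon$-DP.*

*Proof.* Let the valuation of a buyer $k\in N$ change. All depths and local markets stay the same. Raising $w_k$ multiplies each of $w_i$ and $W(N_i)$ by a factor in $[1,K]$. So every $\Pr_i$ changes by a factor in $[1/K,K]$.

It remains to treat the unsold outcome. Regard $S$ as a function of $w_k\in[1,K]$, and let $I=\{i\ne k: k\in N_i\}$. Then
$$\frac{\partial S}{\partial w_k}=\rho_{d_k}\frac{W(N_k)-w_k}{W(N_k)^2}-\sum_{i\in I}\rho_{d_i}\frac{w_i}{W(N_i)^2}. \tag{5}$$
The first term lies between $0$ and $\rho_1/m\le\kappa\rho_1$.

To bound the sum, put $C=r_s\cup\{k\}$ and $c=W(C)\ge m$. Every $i\in I$ has $C\subseteq N_i$, so
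$$\sum_{i\in I\cap C}\frac{w_i}{W(N_i)^2}\le\frac{c-1}{c^2}.$$
List $I\setminus C$ by non-decreasing depth as $i_1,i_2,\dots$. By Lemma 3.1(b), $W(N_{i_q})\ge c+w_{i_1}+\dots+w_{i_q}$. Therefore
$$\sum_{i\in I\setminus C}\frac{w_i}{W(N_i)^2}\le\int_c^\infty\frac{dx}{x^2}=\frac1c .$$
The function $(2c-1)/c^2$ decreases for $c\ge1$, so the sum in (5) also lies between $0$ and $\kappa\rho_1$.

Thus $|\partial S/\partial w_k|\le\kappa\rho_1$. If $S$ and $S'$ are the sale probabilities under the two valuations, Lemma 4.2 gives
$$|S-S'|\le(K-1)\kappa\rho_1\le(K-1)(1-S').$$
Hence $1-S\le K(1-S')$. ∎

**Theorem 4.5.** *For every score and every admissible $\rho$, LOC is an $\epsilon$-DPDM that guarantees $\rho$.*

*Proof.* Lemmas 4.2–4.4 show that LOC is an $\epsilon$-DPDM. By (3), $\Pr_i\ge\rho_{d_{\max}}w_i/W(N)$ for every buyer. Multiply by $v_i$ and sum. ∎

To choose $\rho$ we need the following estimates, proved in Appendix A.

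**Lemma 4.6.**

*(a) $h_t\le\Phi_t\le\min\{h_t+\epsilon,\ t,\ tK/m\}$.*

*(b) The maximum defining $\Phi_t$ is attained at a non-decreasing $z$.*

*(c) If $m=1$, then $\Phi_t\ge\frac12\min\{t,\epsilon\}$.*

**Theorem 4.7.** *For every score and every $d\ge1$, LOC with a suitable $\rho$ has loss*
$$1+\kappa+\Phi_{d-1}\ \le\ \min\Big\{2+\epsilon+h_{d-1},\ \ 1+\frac{2+(d-1)K}{m}\Big\}$$
*up to depth $d$.*

*Proof.* Let $\rho_\ell=1/(1+\kappa+\Phi_{d-1})$ for $\ell\le d$, and $\rho_\ell=0$ afterwards. For $t\le d$, condition (2) follows from $\Phi_{t-1}\le\Phi_{d-1}$. For $t>d$, it follows from $\Phi_d\le1+\Phi_{d-1}$. Now apply Theorem 4.5 and Lemma 4.6(a). ∎

**Example 4.8.** Let $\epsilon=1$. For $d=1000$, LOC has loss below $10.5$, while LAY has loss at least $1000$. For $d=5$ and $m=1000$, LOC has loss below $1.013$, while LAY has loss at least $5$. For some parameters, such as $d=2$ and $m=1$, the bound of Theorem 4.7 exceeds $d$. It never does so by more than $1$.

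The seller does not need a bound on the depth.

**Corollary 4.9.** *A non-negative, non-increasing sequence is admissible whenever*
$$(2+\epsilon)\rho_1+\sum_{\ell\ge1}\frac{\rho_\ell}{\ell}\le1. \tag{6}$$
*In particular, for each $\delta>0$, a single $\epsilon$-DPDM satisfies*
$$sw_{\rm LOC}\ge\frac{sw_{\rm EMD}}{(3+\epsilon+1/\delta)\,H_{d_{\max}}^{1+\delta}}$$
*on all networks.*

*Proof.* By Lemma 4.6(a), every partial sum of the numbers $z_\ell/Z_\ell-1/\ell$ is at most $\epsilon$. Summation by parts gives $\sum_{\ell<t}\rho_\ell(z_\ell/Z_\ell-1/\ell)\le\epsilon\rho_1$. Also $\kappa\rho_1+\rho_t\le2\rho_1$. So (6) implies (2).

For the second claim, take $\rho_\ell=H_\ell^{-1-\delta}/(3+\epsilon+1/\delta)$. Condition (6) holds because
$$\sum_{\ell\ge1}\frac1{\ell H_\ell^{1+\delta}}\le1+\int_1^\infty\frac{dx}{x^{1+\delta}}=1+\frac1\delta .\qquad∎$$

## 5 Threshold DPDM

For the linear score, the additive $\epsilon$ in Theorem 4.7 can be replaced by a logarithm, at the cost of a constant factor. Threshold DPDM, denoted THR, keeps each winning probability in a fixed interval whose endpoints have ratio $K$. Within these intervals it spends a separate budget on each scale of valuations, using the standard rounding to powers of two.

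Given $d$, put
$$J=\lceil\log_2(2+\epsilon)\rceil,\qquad \beta=\frac1{2(1+h_{d-1}+J)}.$$
The *thresholds* are $2^{-1},\dots,2^{-J}$. THR differs from LOC in Step (2).

**(2) Assignment of winning probabilities.**

*(a) Assignment of bonuses.* For each threshold $\tau$, let $y_i^\tau=0$ if $v_i<\tau$. Otherwise let
$$y_i^\tau=\min\Big\{\frac K{|N_i|},\ \max\Big\{0,\ 1-\sum_{j\in B_i:\,v_j\ge\tau}\frac K{|N_j|}\Big\}\Big\}.$$
In words, the buyers who reach $\tau$ draw from one unit of budget in breadth-first order, and $i$ takes at most $K/|N_i|$. Hence
$$\sum_i y_i^\tau=\min\Big\{1,\sum_{i:\,v_i\ge\tau}\frac K{|N_i|}\Big\}. \tag{7}$$

*(b) Assignment of probabilities.* If $d_i>d$, set $\Pr_i=0$. Otherwise set
$$\Pr_i=\beta\max\Big\{\frac1{|N_i|},\ \max_\tau y_i^\tau\Big\}.$$

**Lemma 5.1.** *THR is an $\epsilon$-DPDM.*

*Proof.* Identity (4) does not use admissibility. Apply it with unit weights and with the sequence that is $1$ up to $d$ and $0$ afterwards. This gives $\sum_{i:\,d_i\le d}1/|N_i|\le1+h_{d-1}$. Together with (7), it shows that the sale probability is at most $\beta(1+h_{d-1}+J)=1/2$.

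Each $y_i^\tau$ is non-decreasing in $v_i$. If $i$ withdraws neighbours, then $d_i$, $B_i$ and $N_i$ are unchanged, while each $N_j$ with $j\in B_i$ can only shrink. So $y_i^\tau$ cannot increase, and Lemma 3.4 applies.

For a fixed digraph, $\Pr_i$ is either always $0$ or always in $[\beta/|N_i|,K\beta/|N_i|]$. This gives DP for every winner. It also gives $S\ge S'/K$ for any two sale probabilities $S,S'$ on that digraph. Since $S'\le1/2\le K/(K+1)$, we obtain
$$1-S\le1-S'/K\le K(1-S').\qquad∎$$

**Theorem 5.2.** *For the linear score, THR has loss $10\,(1+h_{d-1}+\lceil\log_2(2+\epsilon)\rceil)$ up to depth $d$.*

*Proof.* Let $d_{\max}\le d$ and $q_i=w_i/W(N)$. We have $q_i\le K/|N|\le K/|N_i|$ and $\sum_iq_i=1$. So for every threshold $\tau$, Equation (7) gives
$$\sum_{i:\,v_i\ge\tau}\Pr_i\ge\beta\sum_{i:\,v_i\ge\tau}q_i .$$
Let $g(v)$ be the largest threshold not exceeding $v$, or $0$ if there is none. The function $g$ is a non-negative combination of the indicators of $v\ge\tau$. Moreover, $g(v)\le v\le2g(v)$ for $v\ge2^{-J}$. Hence
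$$\sum_{i:\,v_i\ge2^{-J}}v_iq_i\le2\sum_ig(v_i)q_i\le\frac2\beta\sum_ig(v_i)\Pr_i\le\frac2\beta\,sw_{\rm THR}.$$
If $v_i<2^{-J}$, then $w_i\le e$, so $q_i\le e/|N|\le e\Pr_i/\beta$. These buyers contribute at most $(e/\beta)\,sw_{\rm THR}$ to $sw_{\rm EMD}$. The theorem follows from $2+e<5$. ∎

## 6 Queue DPDM

We now compete with the highest valuation itself. Assume that the network has at most $n$ buyers, and fix $d\le n$. Put
$$\alpha=\frac1{d+(n-d)/K}.$$
Queue DPDM, denoted QUE, uses two probability levels, as in randomised response [Warner, 1965]. Again only Step (2) changes.

**(2) Assignment of winning probabilities.** Let $j$ be the highest bidder, with ties broken by name. Form a queue consisting of the ancestors of $j$ in order of depth, then $j$, then all other buyers in breadth-first order. Each buyer in the first $d$ positions wins with probability $\alpha$. Each later buyer wins with probability $\alpha/K$.

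**Theorem 6.1.** *On networks with at most $n$ buyers, QUE is an $\epsilon$-DPDM. If $d_{\max}\le d$, then*
$$sw_{\rm QUE}\ge\frac{\max_{i\in N}v_i}{d+(n-d)e^{-\epsilon}}.$$

*Proof.* The sale probability depends only on $|N|$ and is at most $1$. Each winning probability is $\alpha$ or $\alpha/K$. So QUE is well defined and $\epsilon$-DP. The highest bidder $j$ has position $d_j$, which gives the welfare bound.

It remains to check the monotonicity required by Lemma 3.4. If $i\in A_j\cup\{j\}$, her position is $d_i$. Otherwise it is
$$1+|A_j\cup\{j\}\cup B_i|, \tag{8}$$
which is at least $1+|A_i|=d_i$. Thus $d_i$ is the earliest position she can have under any report.

Raising her bid either leaves the highest bidder unchanged or moves her to position $d_i$. So $\Pr_i$ is non-decreasing in $v_i$.

Now let $i$ withdraw some neighbours. If she was in $A_j\cup\{j\}$, her position cannot improve. Otherwise $j\in N_i\setminus\{i\}$. As $N_i$ is unchanged, $j$ remains reachable, remains the highest bidder, and does not become a descendant of $i$. The position of $i$ is still given by (8), which cannot decrease by Lemma 3.1(a) and (c). ∎

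## 7 Lower bounds

Our lower bounds use one family of trees. Fix $t\ge2$, $L\ge1$ and $0<\eta<1$. Put $b_\ell=\eta^{2(t-\ell)+1}$ for $1\le\ell\le t$. A *broom* consists of

- a path $s,a_1,\dots,a_{t-1}$, where $a_\ell$ has valuation $b_\ell$;
- $m-1$ further neighbours of $s$, each of valuation $0$;
- $L$ leaves attached to $a_{t-1}$.

Let $\theta^\ell$ be the truthful profile obtained by deleting the descendants of $a_\ell$ and lowering her valuation to $\eta b_\ell$. Its depth is $\ell$.

**Lemma 7.1.** *Let $M$ be IC and IR with non-negative payments. Whatever the valuations of the leaves, the winning probabilities in the broom satisfy*
$$\Pr_{a_\ell}\ge\frac{sw_M(\theta^\ell)}{\eta b_\ell}-2\eta\qquad(1\le\ell<t).$$

*Proof.* Let $x$ be the probability that $a_\ell$ wins in $\theta^\ell$. All other valuations there are at most $\eta^2b_\ell$, so $sw_M(\theta^\ell)\le\eta b_\ell(x+\eta)$. By IR, her expected payment there is at most $\eta b_\ell x$.

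In the broom, she can produce $\theta^\ell$ by hiding her children and bidding $\eta b_\ell$. This gives her utility at least $(1-\eta)b_\ell x$. Her truthful utility is at most $b_\ell\Pr_{a_\ell}$. By IC, $\Pr_{a_\ell}\ge(1-\eta)x\ge x-\eta$. ∎

**Theorem 7.2.** *Fix $m$ and $\epsilon$. The following hold for IC and IR mechanisms with non-negative payments, whether private or not.*

*(a) For every score, a mechanism that guarantees $\rho$ satisfies*
$$\rho_t+\sum_{\ell<t}\frac{\rho_\ell}{m-1+\ell}\le1\qquad\text{for all }t\ge1 .$$
*In particular, every loss up to depth $d$ is at least $1+h_{d-1}$.*

*(b) For every $R<1+\Phi_{d-1}$, there is a score for which no mechanism has loss $R$ up to depth $d$.*

*Proof.* A star in which all valuations are $1$ shows that $\rho_1\le1$. This settles $t=1$ and $d=1$.

For $t\ge2$, give every leaf of the broom valuation $b_t$. In $\theta^\ell$, EMD selects $a_\ell$ with probability
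$$q_\ell=\frac{w(\eta b_\ell)}{(m-1)w(0)+\sum_{k<\ell}w(b_k)+w(\eta b_\ell)}.$$
The guarantee and Lemma 7.1 give $\Pr_{a_\ell}\ge\rho_\ell q_\ell-2\eta$.

Let $X$ be the probability that one of the $L$ leaves wins in the broom. Then $sw_M\le b_t(X+\eta)$, while $sw_{\rm EMD}\ge b_tL/(L+K(m+t))$. Hence
$$X\ge\frac{\rho_tL}{L+K(m+t)}-\eta .$$
The winning probabilities sum to at most $1$. Letting $L\to\infty$, we get
$$\rho_t+\sum_{\ell<t}\rho_\ell q_\ell\le1+2t\eta. \tag{9}$$

(a) Let $\eta\to0$. The weights $w(b_k)$ and $w(\eta b_\ell)$ all tend to the right limit $w(0+)\ge w(0)$. So $q_\ell$ tends to a limit of at least $1/(m-1+\ell)$, and (9) gives the claim.

(b) Take $t=d$, and choose $\eta$ with $R(1+2d\eta)<1+\Phi_{d-1}$. By Lemma 4.6(b), some non-decreasing $z$ attains $\Phi_{d-1}$. With $b_0=0$, define
$$w(0)=1,\qquad w(v)=z_\ell\ \text{ for }v\in(b_{\ell-1},b_\ell],\ 1\le\ell<d,\qquad w(v)=K\ \text{ for }v>b_{d-1}.$$
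Then $\sigma=\epsilon^{-1}\ln w$ is a score, and $q_\ell=z_\ell/Z_\ell$. For a mechanism with loss $R$, (9) reads $(1+\Phi_{d-1})/R\le1+2d\eta$. This contradicts the choice of $\eta$. ∎

Combining this with Lemma 4.6, Theorem 4.7 and Corollary 4.9 gives the following.

**Corollary 7.3.**

*(a) Let $R^*$ be the infimum of the losses up to depth $d$ that $\epsilon$-DPDMs can achieve for every score. Then*
$$1+\Phi_{d-1}\le R^*\le1+\Phi_{d-1}+\min\{1,2/m\}.$$
*For $m=1$, this gives $R^*=\Theta(\min\{d,\,1+\ln d+\epsilon\})$ with absolute constants.*

*(b) For each individual score, the optimal loss lies between $1+h_{d-1}$ and $2+\epsilon+h_{d-1}$.*

*(c) For each score, some $\epsilon$-DPDM guarantees a positive multiple of $\rho$ if and only if $\sum_\ell\rho_\ell/\ell<\infty$.*

For comparison, the guarantee of LAY requires $\sum_\ell\rho_\ell<\infty$. Part (b) also shows that THR is optimal up to a constant factor when $m$ is fixed and $\epsilon\le d^{O(1)}$.

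Next we show that the ratio of QUE is exactly optimal.

**Theorem 7.4.** *Let $d\le n$. Suppose an $\epsilon$-DPDM satisfies $sw_M\ge c\max_{i\in N}v_i$ on all networks with at most $n$ buyers and depth at most $d$. Then $c\le1/(d+(n-d)e^{-\epsilon})$.*

*Proof.* Take the broom with $m=1$, $t=d$ and $L=n-d+1$. If $d=1$, attach the $n$ leaves directly to $s$ instead. Give one leaf valuation $\eta$ and the other leaves valuation $0$.

By Lemma 7.1, each of the $d-1$ path buyers wins with probability at least $c-2\eta$. So does the distinguished leaf, since all other valuations are at most $\eta^3$.

If any other leaf had valuation $1$, she would have to win with probability at least $c-\eta$. By DP, she wins with probability at least $(c-\eta)/K$ at valuation $0$. Therefore
$$d(c-2\eta)+(n-d)(c-\eta)/K\le1 .$$
Let $\eta\to0$. ∎

Many diffusion auctions pay rewards for invitations. Rewards do not remove the logarithmic loss unless the seller runs a deficit.

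**Theorem 7.5.** *Let $M$ be IC, IR and $\epsilon$-DP, with payments of either sign. Suppose its expected revenue is non-negative on every truthful profile. If $M$ has loss $R$ up to depth $d$ for the linear score, then*
$$R\ge\sum_{\ell=1}^d\frac1{K+m+\ell-2}\ge\ln\Big(1+\frac d{K+m-1}\Big).$$
*For $m=1$, this is at least $\ln d-\epsilon$.*

*Proof.* Take a path $s,a_1,\dots,a_d$ of buyers with valuation $\eta$, together with $m-1$ further neighbours of $s$ with valuation $0$.

Delete the descendants of $a_\ell$ and raise her valuation to $1$. EMD then selects her with probability
$$q_\ell=\frac K{K+m-1+(\ell-1)e^{\epsilon\eta}},$$
so $M$ selects her with probability at least $q_\ell/R-\eta$. If she bids $0$ instead, DP leaves her a winning probability of at least $(q_\ell/R-\eta)/K$. By IR, her expected payment at that bid is at most $0$.

On the full path she may hide her child, if she has one, and bid $0$. By IC, her truthful utility is thus at least $\eta(q_\ell/R-\eta)/K$. All buyers have non-negative utility. Their utilities sum to welfare minus revenue, which is at most $\eta$. Hence $\sum_\ell(q_\ell/R-\eta)\le K$. Letting $\eta\to0$ gives the first inequality, and comparison with an integral gives the second. ∎

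## 8 Conclusion and future work

For a fixed privacy level and seller degree, truthful diffusion costs a factor of $\ln d+O(1)$ against the exponential mechanism. Against the highest valuation, the optimal ratio is exactly $d+(n-d)e^{-\epsilon}$. Three questions remain open.

1. Can the additive gap in Corollary 7.3(a) be closed? It comes from the probability that LOC reserves to keep the unsold outcome private.
2. What is the order of the optimal loss for the linear score when $\epsilon$ is superpolynomial in $d$?
3. Do local markets give optimal guarantees for several items?

## Appendix A: Proof of Lemma 4.6

The case $t=0$ is trivial, so let $t\ge1$.

(a) Taking all $z_\ell=1$ gives $\Phi_t\ge h_t$. Each term $z_\ell/Z_\ell$ is at most $\min\{1,K/m\}$, which gives the bounds $t$ and $tK/m$.

For the remaining bound, put $n_\ell=m-1+\ell$ and $c_\ell=n_{\ell-1}/n_\ell$. Let $\mu_0=1$, and let $\mu_\ell=Z_\ell/n_\ell\in[1,K]$ for $\ell\ge1$. Using $1-x\le-\ln x$, we get
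$$\frac{z_\ell}{Z_\ell}=1-c_\ell\frac{\mu_{\ell-1}}{\mu_\ell}=\frac1{n_\ell}+c_\ell\Big(1-\frac{\mu_{\ell-1}}{\mu_\ell}\Big)\le\frac1{n_\ell}+c_\ell(\ln\mu_\ell-\ln\mu_{\ell-1}).$$
The numbers $c_\ell$ increase and lie in $[0,1]$. Summing over $\ell$ gives
$$\sum_{\ell=1}^t\frac{z_\ell}{Z_\ell}\le h_t+c_t\ln\mu_t-\sum_{\ell=1}^{t-1}(c_{\ell+1}-c_\ell)\ln\mu_\ell\le h_t+\epsilon .$$

(b) A maximiser exists by compactness. Let $a=z_\ell$, $b=z_{\ell+1}$ and $P=Z_{\ell-1}$, where $Z_0=m-1$. The two corresponding terms sum to
$$\frac a{P+a}+\frac b{P+a+b}=\frac{a+b}{P+a+b}+\frac{ab}{(P+a)(P+a+b)}.$$
If $a>b$, exchanging them strictly increases this sum and changes no other term. So every maximiser is non-decreasing.

(c) Take $z_\ell=\min\{2^{\ell-1},K\}$. Each of the first $\min\{t,1+\lfloor\log_2K\rfloor\}$ terms is at least $1/2$, and $1+\lfloor\log_2K\rfloor\ge\epsilon$. ∎

## Appendix B: Privacy of recursive DPDM

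We recall the allocation rule of REC [Jia et al., 2023a, Equations (2) and (3)]. Put $T(s)=N$ and $D_a=W(T(a))$. For a buyer $a$ with parent $p$ in the critical tree, put $S_a=D_p-D_a-w_a$. Let $Q_a$ be the probability passed to the descendants of $a$, with $Q_s=1$. REC sets
$$\Pr_a=Q_p\frac{w_a}{S_a+w_a},\qquad Q_a=Q_p\frac{w_a+D_a}{D_p}-\Pr_a .$$

**Theorem B.1.** *REC is $2\epsilon$-DP on every network. No constant smaller than $2$ works for all $\epsilon$.*

*Proof.* Since $D_p=S_a+w_a+D_a$, the recursion simplifies to
$$Q_a=Q_p\cdot\frac{D_a}{D_p}\cdot\frac{S_a}{S_a+w_a}.$$
In particular $Q_a=0$ at every leaf, so the item is always sold. The factors $D_a/D_p$ telescope. For a buyer $i$ with parent $p$, this gives
$$\Pr_i=\frac{D_p}{W(N)}\cdot\frac{w_i}{S_i+w_i}\cdot\prod_{a\in A_i}\frac{S_a}{S_a+w_a}. \tag{10}$$

The factor belonging to $a\in A_i\cup\{i\}$ depends only on the weights in $T(\mathrm{parent}(a))\setminus T(a)$. These sets are pairwise disjoint. A single valuation therefore affects at most two factors of (10): the first and one other.

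Each factor is either identically zero or a ratio of two non-empty sums of weights. Raising one weight multiplies each sum by a number in $[1,K]$, so the ratio changes by a factor in $[1/K,K]$. This proves $2\epsilon$-DP.

For tightness, use the linear score. Let $s$ have neighbours $a$ and $b$, and let $c$ be adjacent only to $a$. With $w_b=w_c=1$, Equation (10) gives $\Pr_c=1/((w_a+1)(w_a+2))$. Raising $w_a$ from $1$ to $K$ divides this probability by $(K+1)(K+2)/6\ge e^{2\epsilon}/6$. Letting $\epsilon\to\infty$ proves the second claim. ∎
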